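# SINKHORN STEPS IN SAMPLED NON-LOCAL FILTERING: NOT FREE, AND THREE CAN COST MORE THAN INFINITELY MANY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-local means can be accelerated by sampling its weights, and often improved by normalizing them with a few Sinkhorn-Knopp steps. We determine how many weights per pixel an adaptive algorithm must evaluate, in the worst case, to approximate the $t$-step filter to root mean squared error $\varepsilon$. The weights are accessed only by evaluation, lie in $[0,1]$, and have unit diagonal and row means at least $\mu$. The results hold for fixed $t$, small $\mu$ and $\varepsilon$, and large images. For symmetric weights the cost is of order $\mu^{-t}\varepsilon^{-2}$, so the column sampler of Chan, Zickler and Lu ($t=2$) is optimal in this class. For positive semidefinite weights and $t\ge2$ it is of order $\mu^{-a_t}\varepsilon^{-1}$, where $a_t=5/2-1/(2\lceil t/2\rceil)$. Three steps thus have exponent $9/4$, although the doubly stochastic limit has exponent $2$. For Gaussian weights in unrestricted dimension, the exponent is $2$ for every $t\ge2$, up to logarithmic factors.

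***Index Terms***— Non-local means, random sampling, Sinkhorn-Knopp balancing, query complexity, lower bounds

## 1. INTRODUCTION

Non-local means (NLM) [1] averages the pixels of an image $g\in[0,1]^n$ using a symmetric weight matrix $W$. The usual weights are Gaussian,

$$W_{ij}=e^{-|p_i-p_j|^2},\tag{1}$$

where $p_i$ is the $i$th patch divided by the bandwidth. Put $K=W/n$, and let products and quotients of vectors be entrywise. Normalizing rows and columns alternately $t$ times, ending with the rows, gives

$$x_0=\mathbf 1,\qquad x_s=\frac1{Kx_{s-1}},\qquad P_t=\operatorname{diag}(x_t)\,K\operatorname{diag}(x_{t-1}),\qquad f_t=P_tg.\tag{2}$$

Classical NLM is $f_1$. The limit $f_\infty$ is Milanfar's symmetrized filter [2].

Chan, Zickler and Lu [3] approximate $f_2$ from $k$ random columns of $W$, with mean squared error (MSE) of order $1/k$. Normalizing a sampled column takes little arithmetic, so they regard the second step as nearly free. But normalization also changes how many samples are needed. In this paper we compute that number for every $t$, and so find how far their method can be improved.

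The relevant parameter is the patch redundancy of [4]. Let $\mathcal S$ be the class of symmetric $W\in[0,1]^{n\times n}$ with unit diagonal and all row means at least $\mu$. Let $\mathcal P\subset\mathcal S$ consist of the positive semidefinite (PSD) matrices. Let $\mathcal G\subset\mathcal P$ consist of the matrices (1), for arbitrary points in any dimension. Table 1 summarizes the results.

| Weights | $t=1$ | $t=2$ | $3\le t<\infty$ | $t=\infty$ |
|---|---|---|---|---|
| $\mathcal S$ | $\mu^{-1}\varepsilon^{-2}$ | $\mu^{-2}\varepsilon^{-2}$ | $\mu^{-t}\varepsilon^{-2}$ | $n$ |
| $\mathcal P$ | $\mu^{-1}\varepsilon^{-1}$ | $\mu^{-2}\varepsilon^{-1}$ | $\mu^{-a_t}\varepsilon^{-1}$ | $\mu^{-2}\varepsilon^{-1}$ |
| $\mathcal G$ | $\mu^{-1}\varepsilon^{-1}$ | $\mu^{-2}\varepsilon^{-1}$ | $\mu^{-2}\varepsilon^{-1}$ (†) | $\mu^{-2}\varepsilon^{-1}$ |

**Table 1:** Worst-case weight evaluations per pixel for small $\mu,\varepsilon$ and large $n$, up to factors depending on $t$. Here $a_t=\frac52-\frac1{2\lceil t/2\rceil}$. At (†), the upper bound has an extra factor $\log^3\frac1{\mu\varepsilon}$.

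### 1.1. Related Work

The journal sequel [4] to [3] bounds the MSE for $t=1$ by $O(1/(\mu k))$, and [5] studies the denoising effect of further steps. Nyström approximation has been combined with normalization in denoising [6], optimal transport [7] and spectral analysis [8]. These works concern particular algorithms. The bounds of [9] for dense matrices count Sinkhorn-Knopp iterations rather than evaluated entries.

The closest lower bounds concern unnormalized matrices. For spectral approximation with bounded entries, the contrast between $n/\varepsilon^2$ evaluations in general and $n/\varepsilon$ for PSD matrices is known up to logarithms [10, 11]. We therefore claim no novelty for that contrast or for the column $t=1$. To our knowledge, the joint dependence on $t$ and $\mu$ has not been determined before.

Several of our tools are borrowed. Hidden blocks are used for lower bounds in [12]. Our algorithms use randomized Kaczmarz steps [13], a stopping rule like that of [14], and Maurey's sampling argument. Partitioning and recentering points is used for attention coresets in [15].

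### 1.2. Outline and Main Contributions

Section 2 constructs the hard weight matrices. Section 3 states our two contributions.

1. *Lower bounds*: For each finite $t$, the costs in Table 1 are necessary for every adaptive randomized algorithm. In particular, the extra normalization in [3] multiplies the worst-case cost by a factor of order $1/\mu$ in all three classes.

2. *Matching algorithms*: The same costs are sufficient, apart from the logarithms at (†). The exponent $a_t$ comes from a sharp inequality for the Sinkhorn-Knopp scalings of a PSD matrix.

The column $t=\infty$ is proved as a benchmark. Section 4 discusses the results, Section 5 concludes, and the appendices contain the proofs.

## 2. THE PROPOSED CONSTRUCTION

For vectors indexed by pixels, write $\langle a,b\rangle=\frac1n\sum_i a_ib_i$, $\|a\|^2=\langle a,a\rangle$ and $\|a\|_1=\frac1n\sum_i|a_i|$. The symbols $a\cdot b$ and $|a|$ have their Euclidean meaning for patches and feature vectors. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $t$.

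A matrix in $\mathcal S$ has total support, since each positive entry lies on the positive diagonal given by a transposition or the identity. Hence $P_t$ converges to a doubly stochastic matrix [16]. By symmetry [17], this limit is $P_\infty=\operatorname{diag}(u)K\operatorname{diag}(u)$, with $u=1/(Ku)>0$.

The construction hides sparse links at places where normalization amplifies them. Fix integers $m,D\ge1$. Divide the pixels into classes, including a class $A$ of *probes* and a class $B$ of *anchors*. These two classes each have $N\ge n/10$ pixels, where $2mD$ divides $N$.

Split $B$ into $D$ equal layers, and each layer into $2m$ equal groups indexed by $(c,\sigma)\in\{1,\dots,m\}\times\{\pm1\}$. Set $g=(1+\sigma)/2$ on such a group, and $g=1/2$ outside $B$.

Split $A$ into $M=N/2$ ordered pairs. Independently for each layer, give the pairs a uniformly random labeling that uses each label $c$ equally often, and independent uniform signs. A pair with label $c$ and sign $\sigma$ sends its first pixel to group $(c,\sigma)$ and its second to group $(c,-\sigma)$. A group together with its probes is a *cluster*.

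In *type I*, a probe and an anchor are linked if they share a cluster. In *type II*, $D=1$ and any two pixels in a cluster are linked. Set

$$W_{ii}=1,\qquad W_{ij}=V_{ij}+\gamma\,\mathbb 1\{i,j\text{ are linked}\}\quad(i\ne j),$$

where $\gamma\in[1/2,1]$ and the symmetric background $V_{ij}$ depends only on the classes of $i$ and $j$.

The number of links from a pixel to a class depends only on the two classes involved. Thus $x_s$ is deterministic and constant on classes. So is $u$, because $u^2=\lim x_sx_{s-1}$. Define the *gain* by $\Gamma_t=x_t(A)x_{t-1}(B)$ and $\Gamma_\infty=u(A)u(B)$.

**Lemma 1.** *There is an absolute $c_0>0$ with the following property. If an algorithm evaluates at most $c_0nmD$ entries of this random matrix in expectation, its output $F$ satisfies*

$$\mathbb E\|F-f_t\|^2\ge\frac{c_0\Gamma_t^2}{m^2D}.$$

*Proof:* See Appendix A.

We use three backgrounds. For fixed $m$ and $D$, the stated sizes can be met for all large $n$.

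**Hub (type I).** There is one further class $H$, of size $\beta n$ with $\beta\in[\mu,2\mu]$. Take $\gamma=1$. Let $V_{ij}=1$ if $i$ or $j$ lies in $H$, and $V_{ij}=0$ otherwise. Then $W\in\mathcal S$.

**Star (type II).** There is one further class $H$, of size $\beta n$ with $\beta\in[1/2,3/5]$. Put $w=2\mu$. Place $H$ at the origin and the $2m$ clusters at mutually orthogonal points of squared norm $\log(1/w)$. The weights (1) have background values $1,w,w^2$ and $\gamma=1-w^2$, and $W\in\mathcal G$.

**Five classes (type II).** For $3\le t<\infty$, put $r=\lceil t/2\rceil-1$, $\nu=20\mu$ and $\beta=\nu^{1/(2r+2)}$. Assign vectors $\psi_i\in\mathbb R^3$ as follows.

| Class | $H$ | $X$ | $C$ | $Y$ | $H'$ |
|---|---|---|---|---|---|
| Size | $\lceil\beta n/5\rceil$ | $N$ | $N$ | $N$ | the rest |
| $\psi$ | $e_1$ | $\frac\nu\beta(e_1+e_2)$ | $\sqrt\nu\,e_2$ | $\nu e_3$ | $e_3$ |

Here $n/10\le N\le n/5$. Take $V_{ij}=\psi_i\cdot\psi_j/2$ and $\gamma=1/2$. Let $(A,B)=(X,Y)$ for odd $t$ and $(A,B)=(Y,X)$ for even $t$. For small $\mu$ all $|\psi_i|\le1$, so $W$ is a sum of two Gram matrices and a nonnegative diagonal matrix. Its row means are at least $\nu/20$, so $W\in\mathcal P$.

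**Lemma 2.** *For small $\mu$ and large $n$, the gains satisfy the following bounds.*

*(a) Hub: $\Gamma_t\ge(8\mu)^{-t}$ if $t<\infty$ and $m\ge\mu^{-t}$. For every $m$, $\Gamma_\infty\ge m/2$.*

*(b) Star: $\Gamma_1\ge1/w$ if $m\ge1/w$. If $m\ge w^{-2}$, then $\Gamma_t\ge1/(2w^2)$ for $2\le t\le\infty$.*

*(c) Five classes: $\Gamma_t\asymp\nu^{-a_t}$ if $m\ge\nu^{-a_t}$.*

*Proof:* See Appendix B.

## 3. COMPLEXITY ANALYSIS

An algorithm receives $g,t,\mu,\varepsilon$ and evaluates entries of $W$ exactly. It may be adaptive and randomized. For a class $\mathcal C$, let $k_t(\mathcal C)$ be the infimum of all $k$ for which some algorithm, on every $g\in[0,1]^n$ and $W\in\mathcal C$, makes at most $nk$ evaluations in expectation and achieves $\mathbb E\|F-f_t\|^2\le\varepsilon^2$.

**Theorem 1.** *For each $t\in\{1,2,\dots,\infty\}$ there is $c_t>0$ such that Table 1 holds whenever $0<\mu,\varepsilon\le c_t$ and $n\ge n_0(t,\mu,\varepsilon)$. In particular, for $2\le t<\infty$,*

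$$k_t(\mathcal S)\asymp\frac1{\mu^t\varepsilon^2},\qquad k_t(\mathcal P)\asymp\frac1{\mu^{a_t}\varepsilon},\qquad\frac1{\mu^2\varepsilon}\lesssim k_t(\mathcal G)\lesssim\frac{\log^3(1/(\mu\varepsilon))}{\mu^2\varepsilon}.$$

*Proof:* For the lower bounds, let $c>0$ be small in terms of $t$ and choose the following instances.

- For $\mathcal S$ and finite $t$, use the hub with $m=\lceil\mu^{-t}\rceil$ and $D=\lfloor c/\varepsilon^2\rfloor$.
- For $\mathcal S$ and $t=\infty$, use the hub with $m=N/2$ and $D=1$.
- For $\mathcal G$, and hence $\mathcal P$, use the star with $m=\lfloor c/(\mu\varepsilon)\rfloor$ if $t=1$ and $m=\lfloor c/(\mu^2\varepsilon)\rfloor$ otherwise.
- For $\mathcal P$ and $3\le t<\infty$, use five classes with $m=\lfloor c\nu^{-a_t}/\varepsilon\rfloor$.

For small $\varepsilon$, Lemmas 1 and 2 show in each case that $c_0mD$ evaluations per pixel leave an MSE above $\varepsilon^2$. The upper bounds follow from Theorem 2 below, Appendix E, and the trivial bound $k_\infty\le n$. ∎

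**Remark 1.** For PSD weights, the exponents of $1/\mu$ at $t=1,2,3,\dots$ are

$$1,\ 2,\ \tfrac94,\ \tfrac94,\ \tfrac73,\ \tfrac73,\ \tfrac{19}8,\ \tfrac{19}8,\ \dots$$

They tend to $5/2$, while the exponent at $t=\infty$ is $2$. This is consistent with $f_t\to f_\infty$, because the constants and the hard matrices depend on $t$.

**Corollary 1.** *On $\mathcal S$, the algorithm of [3] with $k$ columns has MSE at most $4/(\mu^2k)$. In the range of Theorem 1, it is therefore worst-case optimal on $\mathcal S$ up to an absolute constant.*

*Proof:* See Appendix D.

On PSD weights it can be improved. A sampled column is also a row, so it reveals one entry of $Ky$ exactly. Algorithm 1 uses that entry to correct the whole estimate.

**Algorithm 1** Column Sampling with Corrections

```
1: Input: a nonzero vector y ≥ 0 and an integer k
2: Draw j_1, ..., j_k independently, with probabilities proportional to y
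3: z = (‖y‖_1 / k) (W[:,j_1] + ... + W[:,j_k]);  out = 0
4: repeat k times
5:     out = out + z/k
6:     Draw i uniformly and evaluate the column W[:,i]
7:     z = z + (<W[:,i], y> − z_i) W[:,i]
8: Output: out, an estimate of Ky
```

**Theorem 2.** *Let $W\in\mathcal P$, with $n$ and $k$ arbitrary. Then $f_1$, $f_2$ and $f_\infty$ can be estimated from at most $4k$, $6k$ and $4k$ columns, with MSE at most*

$$\frac4{\mu^2k^2},\qquad\frac{16}{\mu^4k^2},\qquad\frac{16}{\mu^4k^2},$$

*respectively. The first two estimates take $O(nk)$ arithmetic operations besides the evaluations.*

*Proof:* See Appendix D.

Thus, for the weights (1), the MSE rate $1/k$ of [3] improves to $1/k^2$ at the same order of cost per column. Theorem 1 excludes any further improvement in order that holds uniformly over $\mathcal G$ and over image sizes.

**Example 1.** The cost of normalization also appears when the patches are cut from $g$ itself. Let a cyclic signal equal $1/2$ on one half and repeat a binary maximal-length sequence of period $q$ on the other. Use patches of length $q$, and choose the bandwidth so that a flat patch and a textured patch have weight $w=q^{-1/2}$. Distinct phases differ in $(q+1)/2$ positions, so their weight is $q^{-1-1/q}\asymp1/q$. For large $n$ the seams are negligible and the smallest row mean is $\mu\asymp w$.

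Let $n\to\infty$ and then $k\to\infty$. By the delta method, $k$ times the MSE of uniform column sampling at pixel $i$ tends to the mean over $j$ of

$$\big(nP_t(i,j)\big)^2\big(g_j-f_t(i)\big)^2.$$

For $t=1$ this is $O(1)$. For $t=2$ and textured $i$, we have $x_1(i)\asymp x_2(i)\asymp1/w$. Hence $nP_2(i,j)\asymp q$ on the fraction $1/(2q)$ of pixels in the same phase as $i$. Flat pixels carry a constant share of the row, so $|g_i-f_2(i)|\gtrsim1$. The limit is therefore of order $q\asymp\mu^{-2}$.

## 4. DISCUSSIONS

### 4.1. Why Stopping Early Can Cost More

For a PSD matrix, the limiting scaling and all even scalings are at most $1/\mu$. The odd scalings can overshoot this level on a constant fraction of the image. In the five-class example, the scaling of $X$ grows by $1/\beta$ every two steps until the coupling with $C$ stops it. The next lemma shows that no PSD matrix has an overshoot of larger order.

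**Lemma 3.** *(a) If $W\in\mathcal S$, then $\mu^{\lfloor s/2\rfloor}\le x_s\le\mu^{-\lceil s/2\rceil}$. In particular, $x_t(i)x_{t-1}(j)\le\mu^{-t}$.*

*(b) If $W\in\mathcal P$ and $r\ge0$, then $u\le1/\mu$, $x_{2r}\le1/\mu$, $x_{2r+1}\ge1$, and*

$$\|x_{2r+1}\|_1\le2(r+1)\,\mu^{-1-\frac r{2r+2}}.$$

*Proof:* See Appendix C.

### 4.2. Scope of the Model

The lower bounds treat $W$ as an input separate from $g$, as when weights come from a guide image. They do not constrain methods that inspect patch coordinates, such as KD-trees, or that exploit a fixed patch dimension. Example 1 uses the signal's own patches, but concerns only uniform column sampling.

Except where Theorem 2 says otherwise, the upper bounds count evaluations rather than running time. The algorithm for (†), in particular, uses exhaustive search. We do not know whether its logarithms are necessary.

## 5. CONCLUSION

We determined the worst-case sampling cost of each fixed number of Sinkhorn-Knopp steps on large images, with a logarithmic gap in one Gaussian case. For general symmetric weights, each step multiplies the cost by a factor of order $1/\mu$, and the sampler of [3] is optimal. For PSD weights its dependence on accuracy improves quadratically and no further. In that class, every fixed $t\ge3$ has a larger exponent than both the two-step filter and the fully balanced one.

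## APPENDIX A. PROOF OF LEMMA 1

If a pair has signs $\sigma_1,\dots,\sigma_D$, the filtered values at its two pixels are

$$\frac12\pm\alpha\sum_{d=1}^D\sigma_d,\qquad\alpha=\frac{\gamma\Gamma_tN}{4mDn}\ge\frac{\Gamma_t}{80mD}.\tag{3}$$

The background does not contribute, since $g-1/2$ vanishes outside $B$ and sums to zero on $B$.

Call a (pair, layer) an *item* and a (label, layer) a *marker*. A probe–anchor query compares the label of an item with that of a marker. In type II, a query between probes of different pairs compares two items. All other entries are known in advance.

A comparison is a *hit* if the labels agree. A miss returns $V_{ij}$, and the value of a hit is determined by the signs. A hit is *new* if it joins two components of the graph of earlier hits.

Fix the signs and the algorithm's random choices. Put $R=\lceil MD/4\rceil$ and $Q=\lfloor4c_0nmD\rfloor$. The times of the first $R$ new hits determine the run up to the last of them, because any other comparison is a hit exactly when its ends are already connected. These times therefore determine a forest of $R$ edges along which labels must agree.

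No component of a feasible forest contains two markers. If $l$ nontrivial components contain no marker, the forest covers $R+l\le2R$ items and admits at most $m^l$ labelings. Within a layer, prescribed labels on $v$ items have probability at most

$$\frac{(M/m)^v}{M(M-1)\cdots(M-v+1)}\le(e/m)^v.$$

The layers are independent, so the forest has probability at most $(e^2/m)^R$. The probability of $R$ new hits within $Q$ queries is thus at most

$$\binom QR\Big(\frac{e^2}m\Big)^R\le\Big(\frac{e^3Q}{Rm}\Big)^R\le\frac14$$

for small $c_0$, since $R\ge nD/80$. By Markov's inequality, more than $Q$ queries are made with probability at most $1/4$.

The first hit involving an item is new. So with probability at least $1/2$, at least $MD/2$ items take part in no hit. Call such items *untouched*.

Changing the signs of untouched items does not change the run. Condition on the labels, the algorithm's random choices, the untouched set and all other signs. The output is then fixed, and the untouched signs are independent and uniform. By (3), each untouched item adds variance $\alpha^2$ at two pixels. Hence

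$$\mathbb E\|F-f_t\|^2\ge\frac{2\alpha^2}n\cdot\frac{MD}4\ge\frac{\alpha^2D}{40}.\qquad∎$$

## APPENDIX B. PROOF OF LEMMA 2

**(a)** The scalings agree on $A$ and $B$. Each row of $K$ indexed by $A\cup B$ has mass $\theta=(1+N/(2m))/n\le1/m$ outside $H$. The ratios $\rho_s=x_s(A)/x_s(H)$ satisfy

$$\rho_0=1,\qquad\rho_s=\frac{\beta+(1-\beta)\rho_{s-1}}{\beta+\theta\rho_{s-1}},\qquad\Gamma_t=\frac{\rho_{t-1}}{\beta+\theta\rho_{t-1}}.$$

By induction $\rho_s\le\beta^{-s}$. Since $\theta\le\beta^t$, the denominators are at most $2\beta$ for $s\le t$. Therefore $\rho_s\ge\rho_{s-1}/(4\beta)$ and $\Gamma_t\ge(4\beta)^{-t}\ge(8\mu)^{-t}$.

In $P_\infty$, the rows in $A\cup B$ have total mass $(1-\beta)n$, of which at most $\beta n$ lies in the columns of $H$. Hence $\theta\Gamma_\infty\ge1-\beta/(1-\beta)\ge1/2$.

**(b)** Put $w'=w^2+(1-w^2)/(2m)$. For a positive $x$ that is constant on $H$ and on $A\cup B$,

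$$(Kx)(H)=\beta x(H)+(1-\beta)w\,x(A),\qquad(Kx)(A)=\beta w\,x(H)+(1-\beta)w'x(A).$$

If $m\ge1/w$, then $w'\le w$, so $\Gamma_1\ge1/w$.

If $m\ge w^{-2}$, then $w'\le2w^2$, so $(Kx)(A)\le2w(Kx)(H)$. Thus $x(H)\le2w\,x(A)$ holds for $x=u$ and for $x=x_s$ with $s\ge1$. For these vectors $(Kx)(A)/x(A)\le2w^2$, which is the claim.

**(c)** Let $v_s=\frac1n\sum_ix_s(i)\psi_i$. We prove by induction that, for $s\le t-1$,

$$v_s\asymp\begin{cases}(\beta^{l+1},\ \nu^{1/2},\ 1),&s=2l,\\(\beta^{-l-1},\ \nu^{-1/2},\ 1),&s=2l+1,\end{cases}\qquad\qquad x_{s+1}(i)\asymp\frac1{\psi_i\cdot v_s}.\tag{4}$$

Here $l\le r$, so $\beta^{l+1}\ge\sqrt\nu$. The first relation holds at $s=0$.

Suppose the first relation holds at $s$ and both hold at earlier indices. On $X\cup Y$ they give

$$\begin{aligned}s\text{ even:}&\quad\psi_i\cdot v_s\gtrsim\nu\beta^r,&x_s&\lesssim1/\nu,\\s\text{ odd:}&\quad\psi_i\cdot v_s\gtrsim\nu,&x_s&\lesssim1/(\nu\beta^r).\end{aligned}$$

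Now $(Kx_s)_i$ is $\psi_i\cdot v_s/2$ plus two nonnegative terms. The diagonal term is at most $x_s(i)/n$, which is negligible for large $n$. The link term occurs only on $X\cup Y$ and is at most $\max_{X\cup Y}x_s/m$. This is $O(\psi_i\cdot v_s)$, because $m\ge\nu^{-a_t}=\nu^{-2}\beta^{-r}$. The second relation at $s$ follows.

Writing $v_s=(a,b,c)$ and summing over the classes gives

$$v_{s+1}\asymp\Big(\frac\beta a+\frac1{a+b},\ \frac1b,\ \frac1c\Big).$$

For $s=2l$, the first coordinate is of order $\beta^{-l-1}$. For $s=2l+1$ with $l<r$, it is of order $\beta^{l+2}+\sqrt\nu\asymp\beta^{l+2}$. This completes the induction.

By (4), $x_{2r+1}(X)\asymp1/(\nu\beta^r)$, and $x_s(Y)\asymp1/\nu$ for $1\le s\le t$. Their product gives $\Gamma_t\asymp\nu^{-a_t}$. ∎

## APPENDIX C. PROOF OF LEMMA 3

Part (a) follows by induction from $\mu\min y\le Ky\le\max y$ for $y>0$.

For (b), write $|y|_K=\langle y,Ky\rangle^{1/2}$. The Cauchy–Schwarz inequality and $W_{ii}=1$ give $(Ky)_i\le|y|_K$. Since $|u|_K=1$, we get $u\ge1$, and so $u=1/(Ku)\le1/\mu$.

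We have $x_0\le x_1\le x_0/\mu$. The map $y\mapsto1/(Ky)$ reverses order and is homogeneous of degree $-1$. Hence each odd iterate lies between $1$ and $1/\mu$ times either neighboring iterate. As $|x_s|_K^2=\|x_s/x_{s+1}\|_1$, it follows that

$$|x_{2l}|_K\le1,\qquad|x_{2l+1}|_K\le\mu^{-1/2}.$$

The first bound gives $x_{2l+1}\ge1$, and therefore $x_{2l+2}\le1/\mu$.

It remains to bound $\|x_{2r+1}\|_1$. The case $r=0$ follows from (a), so let $r\ge1$ and $y=x_{2r}$. By symmetry,

$$\|x_{s-1}/x_{s+1}\|_1=\langle x_{s-1},Kx_s\rangle=\langle Kx_{s-1},x_s\rangle=1.$$

So $1/y=\prod_{l=1}^rx_{2l-2}/x_{2l}$ is a product of $r$ vectors of mean one. Hölder's inequality gives $\|y^{-1/r}\|_1\le1$.

Fix $\lambda>0$, and put

$$U=\{x_{2r+1}\ge2\lambda/\mu\},\qquad Z=\{y<1/\lambda\},\qquad a=y\mathbf 1_U.$$

By Markov's inequality, $|\mathbf 1_Z|_K\le\|\mathbf 1_Z\|_1\le\lambda^{-1/r}$. On $U$ we have $K\mathbf 1_{Z^c}\le\lambda Ky\le\mu/2$, and hence $K\mathbf 1_Z\ge\mu/2$. Therefore

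$$\begin{aligned}\tfrac\mu2\|a\|_1&\le\langle a,K\mathbf 1_Z\rangle\le|a|_K\,\lambda^{-1/r},\\|U|/n&=\langle a,Kx_{2r-1}\rangle\le|a|_K\,\mu^{-1/2},\\|a|_K^2&\le\langle a,Ky\rangle\le\tfrac\mu{2\lambda}\|a\|_1.\end{aligned}$$

Multiplying the first two lines and using the third yields $|U|/n\le\mu^{-1/2}\lambda^{-1-1/r}$. Integrate over $\lambda$, using the trivial bound $1$ below $\lambda_0=\mu^{-r/(2r+2)}$:

$$\tfrac\mu2\|x_{2r+1}\|_1\le\lambda_0+r\mu^{-1/2}\lambda_0^{-1/r}=(r+1)\lambda_0.\qquad∎$$

## APPENDIX D. PROOFS OF COROLLARY 1 AND THEOREM 2

Let $[\cdot]$ denote clipping to $[0,1]$. Suppose $0\le a\le b$ and $b>0$. Given estimates $\hat a,\hat b$, we always estimate $a/b$ by $F=[\hat a/\hat b]$, with $F=0$ if $\hat b\le0$. Then

$$|F-a/b|\le\big(|\hat a-a|+|\hat b-b|\big)/b.\tag{5}$$

This is immediate if $\hat b\le0$ or $\hat a<0$. If $\hat a>\hat b>0$, use $b-a<(b-\hat b)+(\hat a-a)$. Otherwise use $Fb-a=F(b-\hat b)+(\hat a-a)$.

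*Proof of Corollary 1.* At pixel $i$, the algorithm of [3] divides the sample mean of $nP_2(i,j)g_j$ by that of $nP_2(i,j)$. The latter variable has mean $1$ and is at most $\mu^{-2}$. Both sample means thus have variance at most $1/(\mu^2k)$, with or without replacement. Apply (5). ∎

**Lemma 4.** *Let $\phi_i$, for $i\in I\cup J$, be unit vectors. Let $y_j\ge0$, $Y=\sum_{j\in J}y_j$ and $z_i=\sum_{j\in J}y_j\,\phi_i\cdot\phi_j$. For any probability vector $\pi$ on $I$, there is an estimate with*

$$\mathbb E\sum_i\pi_i(\hat z_i-z_i)^2\le Y^2/k^2$$

*that uses $2k$ inner products for each $i\in I$, and $k|J|$ more in total.*

*Proof.* Assume $Y>0$ and put $v=\sum_jy_j\phi_j$. Let $v_0$ be $Y$ times the average of $k$ independent vectors $\phi_j$ drawn with probabilities $y_j/Y$. Then $\mathbb E|v_0-v|^2\le Y^2/k$.

At each step draw $i\sim\pi$, compute $z_i$ exactly, and set $v_{l+1}=v_l+(z_i-\phi_i\cdot v_l)\phi_i$. Then

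$$|v_{l+1}-v|^2=|v_l-v|^2-(\phi_i\cdot v_l-z_i)^2.$$

Telescoping gives $\sum_{l<k}\mathbb E\sum_i\pi_i(\phi_i\cdot v_l-z_i)^2\le Y^2/k$. Take $\hat z_i=\frac1k\sum_{l<k}\phi_i\cdot v_l$ and use convexity. ∎

*Proof of Theorem 2.* Write $W_{ij}=\phi_i\cdot\phi_j$. Algorithm 1 is Lemma 4 with coefficients $y_j/n$ and uniform $\pi$. It estimates $Ky$ from $2k$ columns with root mean squared (RMS) error at most $\|y\|_1/k$. Every call below uses fresh randomness.

**The case $t=1$.** Estimate $Kg$ and $K\mathbf 1$, and apply (5).

**The case $t=2$.** Estimate $K\mathbf 1$, clip it to $[\mu,1]$, and let $y$ be its reciprocal. The vector $e=|y/x_1-1|$ has RMS norm at most $1/(\mu k)$. Now estimate $K(yg)$ and $Ky$, and take their ratio.

In (5) the denominator is $Kx_1\ge\mu$, so each of the two sampling errors contributes at most $1/(\mu^2k)$. Replacing $x_1$ by $y$ contributes at most $P_2e$ to each term. The column sums of $P_2$ are $x_1/x_3\le1/\mu$, so Jensen's inequality gives $\|P_2e\|\le\mu^{-1/2}\|e\|$. The total RMS error is at most $2(\mu^{-2}+\mu^{-3/2})/k\le4/(\mu^2k)$.

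**The case $t=\infty$.** Draw independent uniform pixels $j_1,\dots,j_{2k}$. Let $\Pi_l$ project onto the span of $\phi_{j_1},\dots,\phi_{j_l}$. Put $v=\frac1n\sum_ju_j\phi_j$ and $d_l=v-\Pi_lv$. Comparison with a sample mean gives $\mathbb E|d_k|^2\le1/(\mu^2k)$. Also $|d_{l+1}|^2\le|d_l|^2-(\phi_{j_{l+1}}\cdot d_l)^2$.

Choose $l$ uniformly from $\{k,\dots,2k-1\}$. The Nyström matrix $\tilde K_{ij}=\Pi_l\phi_i\cdot\Pi_l\phi_j/n$ is PSD and is determined by $l$ columns. Since $((K-\tilde K)u)_i=\phi_i\cdot d_l$, telescoping gives

$$\mathbb E\|(K-\tilde K)u\|^2\le1/(\mu k)^2.$$

By Brouwer's theorem on $[0,1/\mu]^n$, there is a vector $\tilde u$ with $\tilde u=1/\max(\tilde K\tilde u,\mu)$. Put $\eta=|\tilde u-u|/\sqrt{u\tilde u}$. Entrywise,

$$\eta^2\le(\tilde u-u)(Ku-\tilde K\tilde u).$$

Equality holds where $\tilde K\tilde u\ge\mu$. Elsewhere $\tilde u=1/\mu\ge u$ and $\tilde K\tilde u<1/\tilde u$, which gives the inequality. Averaging and using that $\tilde K$ is PSD,

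$$\|\eta\|^2\le\langle\tilde u-u,(K-\tilde K)u\rangle\le\mu^{-1}\|\eta\|\,\|(K-\tilde K)u\|.$$

Thus $\eta$ has RMS norm at most $1/(\mu^2k)$.

Estimate $K(\tilde ug)$ by $\hat z$ using Algorithm 1, and output $[\tilde u\hat z]$. With $\rho=\tilde u/u$ and $P=P_\infty$, this output is within RMS distance $1/(\mu^2k)$ of $[\rho P(\rho g)]$.

We have $|\log\rho|\le\eta$ and $|\rho-1|\le\eta+\eta^2$. The map $s\mapsto[e^sa]$ is 1-Lipschitz for $a\ge0$. Hence

$$\big|[\rho P(\rho g)]-Pg\big|\le\eta+\min(1,P|\rho-1|)\le\eta+2\sqrt{P(\eta^2)}.$$

Since $P$ is doubly stochastic, the right side has norm at most $3\|\eta\|$. The total RMS error is at most $4/(\mu^2k)$. ∎

## APPENDIX E. UPPER BOUNDS FOR FINITE $t$

Here $o(\cdot)$ refers to $n\to\infty$ with $t,\mu,\varepsilon$ fixed, uniformly in $W$ and $g$. It suffices to reach MSE $O(\varepsilon^2)$ and then rescale $\varepsilon$.

### E.1. A Sparse Substitute for $x_{t-1}$

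Draw $t$ independent samples, each of $\ell=\lceil n^{1/3}\rceil$ uniform pixels with replacement. Let $\chi_0,\dots,\chi_{t-1}$ be their count vectors multiplied by $n/\ell$. Compute $y_0=\chi_0$ and $y_s=\chi_s/(Ky_{s-1})$ on their supports. This takes at most $t\ell^2=o(n)$ evaluations.

Consider the means of $W_{ij}x_s(j)$, $W_{ij}x_s(j)g_j$ and $x_s(j)$ over $j$ in the $s$th sample. By Lemma 3(a), Hoeffding's inequality and a union bound, all of them are within $\ell^{-1/4}$ of their expectations, for all $i$ and $s<t$, except with probability $o(1/n)$. Outside this exceptional event, induction gives $y_s=(1+o(1))\chi_sx_s$ and $Ky_s=(1+o(1))Kx_s$.

The exceptional event adds only $o(1)$ to the MSE and to the cost per pixel. To ensure this, we never evaluate an entry twice, and we return $0$ if a step is undefined.

Normalize $y_{t-1}$ to a probability vector $\omega$, with support $J$ of size at most $\ell$. Put $z=W\omega$ and $z'=W(\omega g)$. Then

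$$f_t=\frac{z'}z+o(1),\qquad\frac1z=(1+o(1))\,\|x_{t-1}\|_1\,x_t\le2\mu^{-t}.\tag{6}$$

It remains to estimate $z$ and $z'$ and apply (5).

### E.2. Symmetric Weights

Draw $k$ independent columns from $\omega$. The sample means for $z_i$ and $z_i'$ have variance at most $z_i/k$. By (5) and (6), the MSE is at most $8/(\mu^tk)+o(1)$. Take $k=\lceil\mu^{-t}\varepsilon^{-2}\rceil$.

### E.3. PSD Weights

Let $k=\lceil1/\varepsilon\rceil$ and $T=\lceil2k\mu^{-t}\rceil$. For each pixel $i$, draw indices $j\sim\omega$ until the sampled weights $W_{ij}$ sum to at least $k$, or until $T$ draws have been made. Let $k_i$ be the number of draws.

Wald's identity gives $\mathbb Ek_i\le(k+1)/z_i$. Since $T\ge k/z_i$, the event $k_i<k/(4z_i)$ requires the first $\lfloor k/(4z_i)\rfloor$ weights to sum to at least $k$. By the exponential Markov inequality, this has probability at most $e^{-k+(e-1)k/4}\le e^{-k/2}$.

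Group the pixels by the value of $k_i$. In each group, apply Lemma 4 to $z$ and to $z'$, with parameter $k_i$ and uniform $\pi$. Each additive error has mean square at most $1/k_i^2$ over the group. Using (5) at the pixels where $1/z_i\le4k_i/k$, we obtain MSE at most

$$64/k^2+e^{-k/2}+o(1)=O(\varepsilon^2).$$

The cost is $5\sum_ik_i+O(T^2\ell)$. By (6) and Lemma 3(b), for $t\ge2$ its expectation per pixel is

$$O\big(k\,\|x_t\|_1\|x_{t-1}\|_1\big)=O(\mu^{-a_t}\varepsilon^{-1}).$$

### E.4. Gaussian Weights

Put $L=\log(1/(\mu\varepsilon))\ge2$ and $k=\lceil e^L\rceil$. An evaluated weight reveals a squared distance, and squared distances determine inner products of differences.

*Reference pixels.* Draw a list of $\lceil4L/\mu\rceil$ uniform pixels. Evaluate their columns and all weights within $J$. Assign each pixel $i$ to a listed pixel $l$ with $W_{il}\ge\mu/2$. At least a fraction $\mu/2$ of all pixels qualify, so $i$ is left unassigned with probability at most $\varepsilon^2$. Output $0$ at unassigned pixels.

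Fix $l$, let $I$ be the set assigned to it, and translate the points so that $p_l=0$. For $i\in I$ we have $e^{|p_i|^2}\le2/\mu$. Put $\tau_j=\omega_je^{-|p_j|^2}$, and write $\tau(G)=\sum_{j\in G}\tau_j$.

*Partitioning the columns.* We claim that every nonempty $J'\subset J$ has a nonempty subset $G$, with $\tau$-weighted mean $c$, such that for some $s\in(0,3L]$,

$$|p_j-c|^2\le s\quad(j\in G),\qquad e^s\le\frac{18L^2}\mu\,\frac{\tau(G)}{\tau(J')}.\tag{7}$$

To prove this, let $\Phi_s(p)=\sum_{j\in J'}\tau_j(s-|p_j-p|^2)_+$. Averaging over all pixels gives a point $p$ with

$$\int_0^\infty\Phi_s(p)e^{-s}\,ds=\sum_{j\in J'}\tau_je^{-|p_j-p|^2}\ge\mu\,\tau(J').$$

The range $s>3L$ contributes at most $(3L+1)e^{-3L}\tau(J')\le\mu\tau(J')/2$. So some $s\in(0,3L]$ has $\Phi_s(p)\ge e^s\mu\tau(J')/(6L)$.

Let $c$ maximize $\Phi_s$, and put $G=\{j\in J':|p_j-c|^2<s\}$. The quadratic $\sum_{j\in G}\tau_j(s-|p_j-\cdot|^2)$ lies below $\Phi_s$ and equals it at $c$. It is therefore maximized at $c$, so $c$ is the weighted mean of $G$. Finally $3L\,\tau(G)\ge\Phi_s(c)\ge\Phi_s(p)$, which proves (7).

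Such a set can be found from the known distances. Remove such sets from $J$ one after another, until the remaining $\tau$-mass is at most $\zeta=(\varepsilon\mu^{t+1})^2$. The ratios $\tau(G)/\tau(J')$ sum to at most $1+\log(1/\zeta)=O(L)$. Writing $s_G$ for the value of $s$ belonging to $G$, we get

$$\sum_Ge^{s_G}=O(L^3/\mu).\tag{8}$$

Discard the remaining columns. Since $W_{ij}\le e^{|p_i|^2-|p_j|^2/2}$, the Cauchy–Schwarz inequality bounds their contribution to $z_i$ or $z_i'$ by $2\sqrt\zeta/\mu\le4\varepsilon z_i$.

*Recentering.* Fix $G$. The average of $k$ independent $\tau$-weighted draws from $G$ has mean squared distance at most $3L/k$ from $c$. So some average $\tilde c$ of $k$ points of $G$ satisfies $|\tilde c-c|^2\le3L/k$.

Put $b_j=p_j-\tilde c$. Then $|b_j|^2\le s_G+O(1)$ for $j\in G$, and $|p_i\cdot(\tilde c-c)|=O(1)$ for $i\in I$. With $k$ evaluations per pixel, compute $R_G(i)=\tau(G)e^{2p_i\cdot\tilde c}$. The contribution of $G$ to $z_i$ is

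$$\sum_{j\in G}\tau_je^{-|p_i|^2+2p_i\cdot p_j}=R_G(i)\sum_{j\in G}\frac{\tau_je^{|b_j|^2}}{\tau(G)}\,e^{-|p_i-b_j|^2}.\tag{9}$$

By Jensen's inequality, the left side is at least $\tau(G)e^{-|p_i|^2+2p_i\cdot c}\gtrsim\mu R_G(i)$. Hence $z_i\gtrsim\mu R(i)$, where $R=\sum_GR_G$. Put $\lambda_G=R_G/R$.

*Estimation.* The last sum in (9) has nonnegative coefficients totaling $O(e^{s_G})$. The Gaussian kernel on the points $p_i$ and $b_j$ is a Gram matrix of unit vectors, and each of its entries now costs at most one evaluation of $W$.

Apply Lemma 4 with parameter $\lceil ke^{s_G}\rceil$ and with $\pi$ proportional to $\lambda_G$ on $I$. The errors $e_G(i)$ satisfy $\mathbb E\sum_i\lambda_G(i)e_G(i)^2\lesssim k^{-2}\sum_i\lambda_G(i)$. Since $\sum_G\lambda_G=1$, convexity gives

$$\mathbb E\sum_{i\in I}\Big(\frac{\sum_GR_G(i)e_G(i)}{z_i}\Big)^2\lesssim\frac1{\mu^2}\sum_G\mathbb E\sum_{i\in I}\lambda_G(i)e_G(i)^2\lesssim\frac{|I|}{\mu^2k^2}\le\varepsilon^2|I|.$$

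The same argument applies to $z'$, with each coefficient multiplied by $g_j$. By (5), the MSE is $O(\varepsilon^2)$. By (8), the cost per pixel is $O(kL^3/\mu)=O(L^3\mu^{-2}\varepsilon^{-1})$, and the additional evaluations in Lemma 4 total $o(n)$. ∎
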